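# The price of double robustness when adjusting for intermediate outcomes in randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes measured before the primary endpoint can make the analysis of a randomized trial more precise. Wang and Du showed that their mixed model, IMMRM, is never asymptotically less precise than the analysis of covariance (ANCOVA) when visits are missed completely at random (MCAR). They left open whether doubly robust estimation can offer such a guarantee. We settle this question for regular estimators in two-arm trials with a fixed number of visits, under moment and positivity conditions.

Suppose that attendance may depend on past outcomes, recorded or not, as their definition of missing at random allows. Among doubly robust estimators, the smallest worst-case variance ratio to ANCOVA under MCAR is then exactly the probability of attending the final visit divided by the probability of attending every visit. If validity is required only under a main-effects logistic attendance model, we give a necessary and sufficient condition for the guarantee. When final attendance is independent of earlier attendance, the condition is that at least half of the participants attend all intermediate visits. If attendance depends on recorded history only, a weighted IMMRM is doubly robust and at least as precise as IMMRM under MCAR.

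*Keywords: ANCOVA, double robustness, efficiency bound, non-monotone missingness*

## 1 Introduction

Missingness in a longitudinal trial is "intermittent" when a participant skips a visit and later returns. For example, a patient may be absent at month 6 and present for the primary assessment at month 12. The patient's condition at month 6 was never recorded, but it may have influenced the decision to return. We study what it costs to protect an analysis against this possibility.

Our starting point is the improved mixed model for repeated measures (IMMRM) of Wang and Du (2021). Under MCAR, with any pattern of missed visits, it is consistent however the model is misspecified, and its asymptotic variance is at most that of ANCOVA. Under missing at random (MAR), it can be biased. Doubly robust methods, such as targeted minimum loss-based estimation (TMLE; van der Laan and Gruber, 2012), need only one of an outcome model and an attendance model to be correct. Wang and Du ask whether TMLE can keep this protection and still guarantee a gain from intermediate outcomes.

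In this article, we show that the answer depends on whether unrecorded past outcomes may affect attendance. Their definition of MAR permits this. In that case we prove a lower bound for every regular estimator: at generic normal distributions under MCAR, the data collected after the first missed visit carry no first-order information about the treatment effect. The guarantee is therefore impossible as soon as a positive fraction of participants miss a visit and attend the last one. We find the exact worst-case loss, which can grow exponentially with the number of visits.

Two further results locate the boundary. For estimators that rely only on a logistic attendance model, we characterize the attendance distributions for which the guarantee is possible. When attendance depends only on recorded history, we give a doubly robust estimator that keeps the full precision of IMMRM.

Our results build on the semiparametric theory of missing data (Robins et al., 1995; Tsiatis, 2006). The closest work is Zhou et al. (2010), who call dependence on the full past "block-conditional MAR". They ask how much information is lost by discarding data after a gap, and examine two-block examples. For two categorical variables, they give conditions under which nothing is lost. Theorem 1 answers their question, at MCAR, for the mean of generic normal outcomes with any number of visits.

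Doubly robust estimators with variance guarantees are known for one visit or monotone dropout (Tsiatis et al., 2011; Rotnitzky et al., 2012; Gruber and van der Laan, 2012; Han, 2016). For non-monotone patterns, Sun and Tchetgen Tchetgen (2018) improve on inverse weighting of complete cases, and Berrett (2024) studies efficient estimation under MCAR. To our knowledge, earlier work does not determine when double robustness and dominance of ANCOVA are compatible under intermittent missingness.

Section 2 gives a motivating example, Section 3 the assumptions, and Section 4 the estimators. The main results are in Section 5, followed by a discussion in Section 6. All proofs are in the Supplementary Material below.

## 2 Motivating example: the IMAGINE-2 missing rates

For the IMAGINE-2 diabetes trial, Wang and Du report missing rates of 3%, 6%, 10%, 13% and 15% at five visits. Consider two hypothetical attendance patterns with these rates.

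If all missingness is permanent dropout, a doubly robust estimator can always match ANCOVA. If visits are missed independently, 85% of participants still attend the final visit, but only 61% attend all five. Every regular estimator that is doubly robust against dependence on the full past then has a worst-case variance at least 1.40 times that of ANCOVA. Visit-wise missing rates alone thus do not determine the cost of robustness.

## 3 Definition and assumptions

### 3.1 Data generating distributions

A trial has $K\ge2$ visits and arms $j=0,1$. Each participant has covariates $X$, potential outcomes $Y(j)\in\mathbb R^K$ and attendance indicators $M(j)\in\{0,1\}^K$. These are independent and identically distributed across $n$ participants.

Treatment $A$ is assigned by simple or stratified permuted-block randomization with proportions $\pi_0,\pi_1>0$. Dummy variables for the stratum $S$ are included in $X$. The target is $\Delta=E[Y_K(1)]-E[Y_K(0)]$.

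We omit $j$ when working within an arm. The observed data $O$ consist of $X$, $M$ and the $Y_t$ with $M_t=1$. Write $Y_{<t}=(Y_1,\dots,Y_{t-1})$ and $R_t=M_1\cdots M_t$.

**Assumption 1.** In each arm:

- (a) (Moments) $(X,Y)$ has a nonsingular covariance matrix, and $E\exp\{c\|(X,Y)\|\}<\infty$ for all $c$.
- (b) (Full-history MAR) $P(M_t=1\mid M_{<t}=m,X,Y)=g_t(m,X,Y_{<t})$.
- (c) (Positivity) $0<g_t<1$ when $m=(1,\dots,1)$.

Wang and Du define MAR as independence of $M_t$ and $Y_t$ given $(X,M_{<t},Y_{<t})$. Part (b) implies this, so our lower bounds apply under their definition. Our upper bounds use (b) itself.

We speak of *recorded-history MAR* if $g_t$ depends on $Y_s$ only when $m_s=1$. This is a case of MAR in the sense of Rubin (1976). The two notions coincide under monotone dropout.

We consider four models, with arm-specific parameters.

- In $\mathcal N_F$, the IMMRM working model holds: $Y\mid X$ is normal with linear mean and constant covariance. The $g_t$ are unrestricted.
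- $\mathcal N_R$ is the submodel of $\mathcal N_F$ with recorded-history MAR.
- In $\mathcal L_F$ and $\mathcal L_R$, the distribution of $(X,Y)$ is unrestricted and
$$\operatorname{logit}g_t=\alpha_t(m)+\gamma_t^\top z_t.\tag{1}$$
Here $z_t=(X,Y_{<t})$ in $\mathcal L_F$, and $z_t=(X,m_1Y_1,\dots,m_{t-1}Y_{t-1})$ in $\mathcal L_R$.

Intercepts of incomplete histories may be infinite, which covers permanent withdrawal.

### 3.2 Validity and the price of robustness

As in Wang and Du, precision is compared under MCAR. Fix a distribution $q$ on $\{0,1\}^K$. Let $\mathcal P_q$ contain the distributions in which $M(j)\sim q$ independently of $(X,Y(j))$. Under $q$, put
$$p=E M_K,\qquad r_t=ER_t,\qquad q_t(m)=P(M_t=1\mid M_{<t}=m),\qquad \xi_t=M_t-q_t(M_{<t}).$$

**Assumption 2.** $r_K>0$, and $q_t(m)<1$ for every $t$ and every possible history $m$.

A *path* is a family $P_\theta$ along which the distributions of $X$, of $Y(j)\mid X$ and of each attendance decision are differentiable in quadratic mean, with $E_\theta Y_K(j)^2$ bounded. In a logistic model, the finite coefficients are differentiable in $\theta$ and the infinite ones are fixed. An estimator is *regular* along the path if $\sqrt n\{\widehat\Delta-\Delta(P_{h/\sqrt n})\}$ has the same limit distribution under $P_{h/\sqrt n}$ for all $h$.

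We consider estimators for which $\sqrt n(\widehat\Delta-\Delta)$ converges in distribution at every $P\in\mathcal P_q$, and write $V$ for the variance of the limit. Such an estimator is:

- *valid* in a model if it is consistent throughout the model and regular along the model's paths through points of $\mathcal P_q$;
- *doubly robust* if it is valid in both $\mathcal N_F$ and $\mathcal L_F$ (full history), or in both $\mathcal N_R$ and $\mathcal L_R$ (recorded history);
- *harmless* if $V\le V^{(\mathrm{ANCOVA})}$ throughout $\mathcal P_q$.

The *price* of a validity requirement is
$$\inf_{\widehat\Delta}\ \sup_{P\in\mathcal P_q}\ V/V^{(\mathrm{ANCOVA})},$$
where the infimum is over estimators that meet the requirement. Estimators may depend on $q$.

## 4 Estimators

### 4.1 ANCOVA and IMMRM

Within an arm, let $\mu(X)$ be the population least-squares fit of $Y$ on $(1,X)$. Put $\varepsilon=Y-\mu(X)$ and $\Sigma=\operatorname{Var}(\varepsilon)=LL^\top$, with $L$ the lower Cholesky factor. The innovations $\eta=L^{-1}\varepsilon$ are orthonormal, and
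$$\varepsilon_K=\sum_{t=1}^K\ell_t\eta_t,\qquad \ell_t=L_{Kt},\qquad \sigma^2=\operatorname{Var}(\varepsilon_K)=\sum_t\ell_t^2 .$$

Let $w(X)=\mu_{1K}(X)-\mu_{0K}(X)-\Delta$ and $\tau=Ew^2$. An estimator has *variance factor* $v$ if
$$V=\tau+v_0/\pi_0+v_1/\pi_1,\tag{2}$$
where $v_j$ is the value of $v$ in arm $j$.

Let $\Omega_M(\Sigma)$ be the inverse of the recorded block of $\Sigma$, padded with zeros. Let $H=E\,\Omega_M(\Sigma)$, and let $e_K$ be the last unit vector. IMMRM has factor $e_K^\top H^{-1}e_K$. ANHECOVA, the version of ANCOVA with arm-specific slopes (Ye et al., 2023), has factor $\sigma^2/p$. Wang and Du (Theorem 1, Corollary 1 and their proofs) show, under either design, that
$$V^{(\mathrm{IMMRM})}\le V^{(\mathrm{ANHECOVA})}\le V^{(\mathrm{ANCOVA})}.\tag{3}$$
The second inequality is an equality when $\tau=0$.

Each estimator below is $\widehat\nu_1-\widehat\nu_0$, where $\widehat\nu_j$ estimates $EY_K(j)$. We write $\mathbb P_n$ for the average over all participants and $\mathbb P_{n,j}$ for the average in arm $j$.

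### 4.2 The weighted IMMRM

For an attended visit $t$, define $k_t=k_t(M_{\le t},\Sigma)$ so that $k_t^\top\varepsilon$ is the standardized residual of $\varepsilon_t$ on the earlier recorded entries, computed under covariance $\Sigma$. Put $k_t=0$ if $M_t=0$. By Gram–Schmidt, $\sum_tk_tk_t^\top=\Omega_M(\Sigma)$.

In each arm, proceed as follows.

1. For each $t$, regress $Y_t$ on $(1,X,Y_{<t})$ among participants with $R_t=1$. These fits determine $\widehat\mu$, $\widehat\Sigma$ and $\widehat k_t$.
2. Fit the recorded-history model (1) by maximum likelihood. Let $W_t$ be the sample frequency of a participant's history $M_{\le t}$ divided by its fitted probability.
3. Find the $\widehat\delta\in\mathbb R^K$ that minimizes $\mathbb P_{n,j}\sum_tW_t[\widehat k_t^\top\{Y-\widehat\mu(X)-\delta\}]^2$. Set $\widehat\nu=\mathbb P_n\widehat\mu_K+\widehat\delta_K$.

Step 3 is a closed-form intercept update of the kind used in TMLE. It applies stabilized weights (Robins et al., 2000) and doubly robust weighted regression (see Robins et al., 2007) to the innovations of the IMMRM likelihood.

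The *censored* weighted IMMRM is the same estimator with each $M_t$ replaced by $R_t$.

### 4.3 A one-step estimator for the full-history logistic model

Call functions $f_1(M),\dots,f_K(M)$ *admissible* if $f_K=0$ when $M_K=0$, $f_s=f_K$ when $R_s=0$, and, under $q$,
$$Ef_s=1,\qquad E[f_s\xi_t]=0\quad(t>s).\tag{4}$$
Then
$$a=\sum_sf_s\ell_s\eta_s=f_K\varepsilon_K+\sum_{s<K}(f_s-f_K)\ell_s\eta_s$$
is a function of the observed data. In each arm, fit a distribution $\widehat P$ of $(X,Y,M)$ as follows.

1. Fit the full-history model (1) among participants with $R_{t-1}=1$.
2. Estimate the distribution of $(X,Y)$ from complete cases, with normalized inverse probability weights.
3. In increasing order of $t$, choose each remaining intercept so that $\widehat P(M_t=1\mid M_{<t}=m)$ equals its sample value.

Compute $\widehat\mu$, $\widehat\Sigma$ and $\widehat a$ under $\widehat P$, and set $\widehat\nu=\mathbb P_n\widehat\mu_K+(\mathbb P_{n,j}-\widehat P)\widehat a$.

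## 5 Main results

Assumptions 1 and 2 hold throughout, and all results apply to both randomization designs. The number of visits is fixed except in Section 5.4.

### 5.1 A lower bound under full-history MAR

Let $\mathrm{pa}(t)$ contain the $s<t$ whose coefficient in the regression of $\varepsilon_t$ on $\varepsilon_{<t}$ is nonzero. Put $R_t^*=M_t\prod_{s\in\mathrm{pa}(t)}M_s$ and $r_t^*=ER_t^*$.

Call $\Sigma$ *generic* if all these coefficients are nonzero, so that $r_t^*=r_t$. Almost every covariance matrix is generic, as is every random-intercept covariance with positive correlation.

**Theorem 1.** *Let $P\in\mathcal P_q\cap\mathcal N_F$, and let $V^*$ be given by (2) with factor*
$$v^*=\sum_{t=1}^K\ell_t^2/r_t^*.$$

*(a) Every estimator valid in $\mathcal N_F$ has $V\ge V^*$ at $P$. If both covariance matrices are generic, the censored weighted IMMRM attains $V^*$.*

*(b) Suppose $\Delta(P)=0$. Let a test have asymptotic level at most $\alpha$ along all sequences in $\mathcal N_F$ that have $\Delta=0$ and are contiguous to $P$. When $h/\sqrt n$ is added to $Y_K(1)$, with $h>0$, its limiting power is at most $\Phi\{h/\sqrt{V^*}-\Phi^{-1}(1-\alpha)\}$, where $\Phi$ is the standard normal distribution function.*

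At a generic normal distribution in $\mathcal P_q$, it is therefore efficient to discard everything after the first missed visit, including recorded final outcomes. The proof constructs attendance probabilities that cancel, to first order, every trace of a mean shift in those data. It never varies $\Sigma$, so knowing the covariance does not help.

**Corollary 1.** *The price of full-history double robustness is exactly*
$$\frac{p}{r_K}=\frac{P(\text{attend the final visit})}{P(\text{attend every visit})},$$
*and the censored weighted IMMRM attains it. Validity in $\mathcal N_F$ alone has the same price. In particular, a harmless estimator with full-history double robustness exists if and only if $P(M_K=1,R_{K-1}=0)=0$.*

The bound covers every version of TMLE that is valid in $\mathcal N_F$. It also shows that IMMRM, being harmless, is not valid in $\mathcal N_F$ when $p>r_K$, although its outcome model is then correct.

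### 5.2 When the guarantee can be recovered

One way to lower the price is to rely on the attendance model alone. For $s<t\le K$, define under $q$
$$p_s=P(M_K=1\mid R_s=1),\qquad B_{st}=E[(1-R_s)M_K\xi_t],\qquad C_{st}=E[R_s\xi_t^2]>0,$$
$$D_s=\sum_{t>s}\frac{B_{st}^2}{C_{st}}-r_sp_s(1-p_s).$$

**Theorem 2.** *A harmless estimator valid in $\mathcal L_F$ exists if and only if $D_s\le0$ for all $s<K$. For every $q$, a suitable one-step estimator is valid in $\mathcal L_F$ and has variance factor*
$$\frac{\sigma^2}{p}+\frac1{p^2}\sum_{s<K}\ell_s^2D_s.\tag{5}$$

The positive part of $D_s$ is the cost of correcting for selection among participants who return after a gap. The negative part is the gain from predicting missing final outcomes.

For $K=2$, the condition becomes
$$(1-r_1)\,q_2(0)\{1-q_2(0)\}\le r_1\,q_2(1)\{1-q_2(1)\}.$$
It fails for $r_1=0.9$, $q_2(1)=0.98$ and $q_2(0)=0.5$, even though 88% of participants then have complete data.

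The other way is to exclude dependence on unrecorded outcomes.

**Theorem 3.** *The weighted IMMRM is valid in both $\mathcal N_R$ and $\mathcal L_R$. At every $P\in\mathcal P_q$, it is asymptotically normal with*
$$V\le V^{(\mathrm{IMMRM})}\le V^{(\mathrm{ANCOVA})}.$$
*At every $P\in\mathcal P_q\cap\mathcal N_R$, no estimator valid in $\mathcal N_R$ has variance below $V^{(\mathrm{IMMRM})}$.*

Under recorded-history MAR, double robustness and guaranteed precision are thus compatible, whether or not missingness is monotone.

### 5.3 Special case: independent final attendance

**Corollary 2.** *Suppose $M_K$ is independent of $M_{<K}$ under $q$, and put $r=r_{K-1}$. The price of validity in $\mathcal L_F$ is attained and equals*
$$\max_{p\le u\le1}\Big\{u^2+\frac{u(1-u)}{r}\Big\}.$$
*It equals 1 if and only if $r\ge1/2$.*

Table 1 evaluates these formulas. At a fixed missing rate, both full-history prices grow exponentially in $K$.

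*Table 1. Prices when visits are missed independently at a common rate.*

| Missing rate | $K$ | Doubly robust, recorded history | Logistic model, full history | Doubly robust, full history |
|---|---|---|---|---|
| 10% | 5 | 1 | 1 | 1.52 |
| 10% | 12 | 1 | 1.10 | 3.19 |
| 20% | 5 | 1 | 1.03 | 2.44 |
| 20% | 8 | 1 | 1.40 | 4.77 |
| 20% | 12 | 1 | 2.50 | 11.64 |

### 5.4 A finite-sample bound

The obstruction does not depend on regularity or on a fixed $K$. Let $P\in\mathcal P_q\cap\mathcal N_F$. In the treated arm, for each possible incomplete history $m\in\{0,1\}^{K-1}$, put
$$\kappa_m^2=\operatorname{Var}(\varepsilon_K\mid\varepsilon_s:m_s=1)-\ell_K^2.$$
Let $\kappa=\min_m\kappa_m$ and $\lambda=-\log\max_mq_K(m)$.

**Proposition 1.** *Suppose $\kappa>0$. For all $n$, $K$ and $\delta>0$, there is $P'\in\mathcal N_F$ with $\Delta(P')=\Delta(P)+\delta$ such that the total variation distance between the two distributions of the trial data is at most*
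$$\frac{\delta\sqrt{nr_K}}{2\ell_K}+n\,\Phi\Big(\frac{\delta}{2\kappa}-\frac{\lambda\kappa}{\delta}\Big).$$

For example, take a random-intercept model with both variance components equal to 1, so that $\ell_K\ge1$ and $\kappa\ge1/K$. Let each of $K=\lceil10\log n\rceil$ visits be missed independently with probability 0.1. Then $nr_K\le1$, and the bound tends to zero for $\delta=\lambda/(2K\sqrt{\log n})$. ANCOVA has error of order $n^{-1/2}$ under $P$, but no estimator has error $o_p\{(\log n)^{-3/2}\}$ under both $P$ and $P'$.

## 6 Discussion

The precision guarantee of IMMRM extends to doubly robust estimation under recorded-history MAR. Under full-history MAR, it extends only if nobody attends the final visit after a gap. An analysis plan that assumes MAR should therefore say which history is meant. If it means the full history, the proportion of participants who attend every visit belongs in the sample size calculation.

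Our variance comparisons are made at MCAR distributions. We do not claim that the weighted IMMRM is efficient away from MCAR, and we have not studied the estimators in small samples. For $\mathcal L_F$ with dependent final attendance, Theorem 2 decides whether a harmless estimator exists, but the exact price remains open when none does.

## Supplementary Material

### A. Conventions

Given strata and assignments, observations are independent, and identically distributed within each stratum and arm. The usual laws of large numbers and likelihood expansions therefore apply cell by cell. Assumption 1(a) supplies square-integrable envelopes, locally in the parameters, for the estimating functions below and their derivatives.

The estimators are well defined with probability tending to one. Histories at which $M_t$ is deterministic are fitted exactly by an infinite intercept. We write $\beta$ for the finite coefficients in (1), and $U$ for their score vector.

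The sign $\pm$ means $+$ in arm 1 and $-$ in arm 0. Standard facts on quadratic mean differentiability and contiguity are in van der Vaart (1998).

### B. Lemmas

We use the following central limit theorem (Bugni et al., 2019; in this form, Wang and Du, Supplementary Lemma 3).

**Lemma 1.** *Let $Z(j)$ be mean-zero, square-integrable vector functions of $(X,Y(j),M(j))$. Under either design, $n^{-1/2}\sum_iZ_i(A_i)$ is asymptotically normal with mean zero. If $E[Z(0)\mid S]=E[Z(1)\mid S]$, its limiting covariance is $\sum_j\pi_j\operatorname{Var}Z(j)$.*

**Lemma 2.** *Let $P\in\mathcal P_q$. Suppose that, in each arm,*
$$\widehat\nu=\mathbb P_n\mu_K+\mathbb P_{n,j}\,a(O)+o_p(n^{-1/2}),\qquad E[a\mid X,Y]=\varepsilon_K,\qquad Ea^2<\infty.\tag{6}$$
*Then $\widehat\Delta$ is asymptotically normal with variance factor $Ea^2$. It is regular along every path whose attendance scores are orthogonal to $a$.*

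*Proof.* The influence function in arm $j$ is $w\pm a_j/\pi_j$. Since $\varepsilon_K$ is orthogonal to $(1,X)$, we have $E[a\mid S]=0$ and $E[aw]=0$. Lemma 1 gives (2).

Write the full-data score of a path as $s_X+s_{Yj}+s_{Mj}$, where $E[s_{Yj}\mid X]=0$ and $E[s_{Mj}\mid X,Y]=0$. Its mean given $S$ is the same in both arms. By Lemma 1, the limiting covariance of the estimator with the observed-data score is
$$E[ws_X]+\sum_j\pm E[\varepsilon_K(j)(s_X+s_{Yj})]=\sum_j\pm E[Y_K(j)(s_X+s_{Yj})].$$
This is the derivative of $\Delta$ along the path, so Le Cam's third lemma gives regularity. ∎

**Lemma 3.** *Let $P\in\mathcal P_q\cap\mathcal N_F$. In each arm, take a linear form $G_0$ in $\varepsilon$ and linear forms $h_t(m)$ in $\varepsilon_{<t}$. Put*
$$G=G_0+\sum_t\xi_th_t(M_{<t}),\qquad d=E[\varepsilon_KG_0],\qquad I=E\{E(G\mid O)^2\}.$$
*Define a path by tilting the distribution of $X$ by $e^{\theta w(X)}$ and, with $\theta_j=\pm\theta/\pi_j$, shifting $Y(j)$ by $\theta_j\operatorname{Cov}(\varepsilon,G_0)$ and setting $\operatorname{logit}g_t=\operatorname{logit}q_t+\theta_jh_t$. Every estimator regular along this path satisfies*
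$$V\ge\tau+\sum_j(2d_j-I_j)/\pi_j.$$
*The path lies in $\mathcal N_F$. It also lies in $\mathcal L_F$ if no $h_t$ depends on $m$.*

*Proof.* Membership in the models follows from the construction. The assignment probabilities cancel from likelihood ratios. The observed-data score in arm $j$ is $w\pm E(G\mid O)/\pi_j$, and $E[G\mid X]=0$.

By Lemma 1, the experiment is locally asymptotically normal with information $J=\tau+\sum_jI_j/\pi_j$. The derivative of $\Delta$ is $\dot\Delta=\tau+\sum_jd_j/\pi_j$. The convolution theorem (Hájek, 1970) states that the limit distribution of a regular estimator has $N(0,\dot\Delta^2/J)$ as a convolution factor. Hence $V\ge\dot\Delta^2/J\ge2\dot\Delta-J$. ∎

The next lemma is the cancellation behind Theorem 1.

**Lemma 4.** *In the setting of Lemma 3, let $G_0=\sum_tc_t\eta_t$. The $h_t$ can be chosen so that $E(G\mid O)=\sum_tR_t^*c_t\eta_t$.*

*Proof.* Each $R_t^*\eta_t$ is observed. Put $Q_0=0$ and
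$$Q_t=Q_{t-1}+(1-R_t^*)c_t\eta_t+\xi_th_t .$$
Given $M_{\le t}$, this is a linear form in $\varepsilon_{\le t}$. We choose $h_t$ inductively so that, for every possible history, $Q_t$ is orthogonal to all recorded $\varepsilon_s$ with $s\le t$.

Fix $M_{<t}=m$, and let $\mathcal V$ be the span of the entries recorded under $m$. Decompose
$$\varepsilon_t=v+b+L_{tt}\eta_t,\qquad v\in\mathcal V,\quad b\in\operatorname{span}(\varepsilon_{<t}),\quad b\perp\mathcal V.\tag{7}$$
Since $\Sigma$ is nonsingular, $b=0$ exactly when all visits in $\mathrm{pa}(t)$ were attended.

Take $h_t=xb$ for a scalar $x$. Each of $Q_{t-1}$, $\eta_t$ and $b$ is orthogonal to $\mathcal V$. Thus $Q_t\perp\mathcal V$ for either value of $M_t$. It remains to make $Q_t\perp\varepsilon_t$ when $M_t=1$.

If $b=0$, then $R_t^*=1$ and $Q_t=Q_{t-1}$, which is orthogonal to $v+L_{tt}\eta_t$. If $b\ne0$, then $R_t^*=0$, and the inner product of $Q_t$ with $\varepsilon_t$ is
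$$E[Q_{t-1}b]+c_tL_{tt}+x\{1-q_t(m)\}Eb^2 .$$
Because $q_t(m)<1$, some $x$ makes this zero. This completes the induction.

The vector $\varepsilon$ is normal and independent of $(X,M)$, so orthogonality gives $E(Q_K\mid O)=0$. Finally, $G=Q_K+\sum_tR_t^*c_t\eta_t$. ∎

**Lemma 5.** *With admissible $f_s$, the one-step estimator is valid in $\mathcal L_F$ and has variance factor $\sum_s\ell_s^2Ef_s^2$.*

*Proof.* In $\mathcal L_F$, Step 1 is a correctly specified logistic regression with nonsingular information. The weights in Step 2 are therefore correctly specified. Each equation in Step 3 is smooth, with a positive derivative in its own intercept. Hence $\widehat\beta-\beta$ and $\widehat Pf-Ef$ are $O_p(n^{-1/2})$ for every $f$ of polynomial growth. This gives consistency.

Since $\widehat P\widehat\mu_K=\widehat PY_K$, we can write
$$\widehat\nu=\widehat PY_K+(\mathbb P_n-\widehat P)\widehat\mu_K+(\mathbb P_{n,j}-\widehat P)\widehat a .$$
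The functions $\widehat\mu_K$ and $\widehat a$ lie in fixed finite-dimensional spaces and have consistent coefficients. Thus
$$\widehat\nu=\mathbb P_n\mu_K+\mathbb P_{n,j}a+\widehat P(\varepsilon_K-a)+o_p(n^{-1/2}).$$

Now let $P\in\mathcal P_q$. Because $Ef_s=1$, we have $E[\varepsilon_K-a\mid X,Y]=0$ identically. So $\widehat P(\varepsilon_K-a)$ would vanish if $\widehat\beta$ were replaced by $\beta$ in the fitted distribution of $M$ given $(X,Y)$. A Taylor expansion gives
$$\widehat P(\varepsilon_K-a)=(\widehat\beta-\beta)^\top E[(\varepsilon_K-a)U]+o_p(n^{-1/2}).$$

Here $E[\varepsilon_KU]=0$, since $E[U\mid X,Y]=0$. The entries of $U$ are $\xi_t1\{M_{<t}=m\}$, $\xi_tX$ and $\xi_tY_u$ with $u<t$. Each $f_s\eta_s$ is orthogonal to the first two kinds. It is orthogonal to the third when $s>u$, because $\eta_s\perp Y_u$, and when $s\le u$, by (4).

Hence $E[aU]=0$ and (6) holds. Lemma 2 gives regularity and the factor $Ea^2=\sum_s\ell_s^2Ef_s^2$. ∎

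### C. Proofs

We begin with Theorem 3, which supplies the upper bounds in Theorem 1 and Corollary 1.

#### C.1 Proof of Theorem 3

*Preliminary fits.* By Assumption 1, Step 1 converges at rate $n^{-1/2}$ to some $(\mu^\circ,\Sigma^\circ)$, with $\Sigma^\circ$ positive definite. The limit is $(\mu,\Sigma)$ under MCAR. The same holds in $\mathcal N_R$, where $\eta_t$ is independent of $(R_t,X,Y_{<t})$.

The population logistic likelihood has a unique finite maximizer. Indeed, Assumption 1(a, c) excludes collinearity and separation among complete histories, and each other finite intercept belongs to a history where both responses occur. Thus Step 2 also converges.

The limit of $\widehat\delta$ solves
$$E\sum_tW_tk_tk_t^\top\{Y-\mu^\circ(X)-\delta\}=0,\tag{8}$$
where $W_t$ and $k_t$ now denote limits. The coefficient matrix is positive definite because complete cases have positive probability.

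*Consistency in $\mathcal L_R$.* Here $W_t$ is the marginal probability of the history $M_{\le t}$ divided by its probability given $(X,Y)$. Therefore $E[\sum_tW_tk_tk_t^\top\mid X,Y]=E\,\Omega_M(\Sigma^\circ)$, a constant matrix. Equation (8) gives $\delta=E[Y-\mu^\circ(X)]$, so $\widehat\nu\to EY_K$.

*Consistency in $\mathcal N_R$.* Fix a history $M_{\le t}=m$. Its weight and its probability given $(X,Y)$ depend only on $X$ and the outcomes recorded before $t$. The normal residual $k_t(m)^\top\varepsilon$ has mean zero and is independent of these variables. Thus $\delta=0$ solves (8).

*Expansion under MCAR.* Now $W_t\to1$ and the coefficient matrix tends to $H$. Write $Y-\widehat\mu=\varepsilon-(\widehat\mu-\mu)$. As $M$ is independent of $X$, the second term contributes $-\mathbb P_n(\widehat\mu-\mu)+o_p(n^{-1/2})$ to $\widehat\delta$. This cancels the error in $\mathbb P_n\widehat\mu_K$.

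Next expand $\mathbb P_{n,j}\sum_tW_t\widehat k_t\widehat k_t^\top\varepsilon$ in the estimated parameters. The expected derivatives in $\Sigma$ and in the history frequencies vanish, since $E[\varepsilon\mid M]=0$.

The derivative of $W_t$ in $\beta$ is minus the part of $U$ from visits up to $t$. The later parts of $U$ have mean zero given $(X,Y,M_{\le t})$. So the expected derivative in $\beta$ is $-E[\Omega_M\varepsilon U^\top]$. Also, $\widehat\beta-\beta=E[UU^\top]^{-1}\mathbb P_{n,j}U+o_p(n^{-1/2})$. Therefore (6) holds with
$$a=a_0-E[a_0U^\top]E[UU^\top]^{-1}U,\qquad a_0=e_K^\top H^{-1}\Omega_M\varepsilon .$$

This is the familiar projection produced by estimated weights (Robins et al., 1995). It gives $a\perp U$ and $Ea^2\le Ea_0^2=e_K^\top H^{-1}e_K$. Lemma 2 and (3) yield the variance inequalities and regularity in $\mathcal L_R$.

*Regularity and optimality in $\mathcal N_R$.* Attendance scores are sums of terms $\xi_sh_s$, where $h_s$ is a function of the recorded history before $s$. Each $k_tk_t^\top\varepsilon$ is orthogonal to such a term. For $s\le t$, this follows from the independence of the normal residual noted above. For $s>t$, it follows because $\xi_s$ has conditional mean zero. Hence $a=a_0$, and Lemma 2 gives regularity.

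For the lower bound, use Lemma 3 with $h_t=0$ and $G_0=e_K^\top H^{-1}\Sigma^{-1}\varepsilon$. This path lies in $\mathcal N_R$. It has $E(G\mid O)=a_0$ and $d=I=e_K^\top H^{-1}e_K$. ∎

*The censored estimator.* Replacing $M_t$ by $R_t$ maps $\mathcal N_F$ into $\mathcal N_R$ and $\mathcal L_F$ into $\mathcal L_R$, and maps paths to paths. For the censored data, $H^{-1}=L\operatorname{diag}(1/r_t)L^\top$. The censored weighted IMMRM is therefore valid in both $\mathcal N_F$ and $\mathcal L_F$, with factor
$$v\le\sum_t\ell_t^2/r_t\le\sigma^2/r_K.\tag{9}$$

#### C.2 Proof of Theorem 1

Apply Lemma 4 with $c_t=\ell_t/r_t^*$. Then $d=\sum_t\ell_tc_t=v^*$ and $I=\sum_tr_t^*c_t^2=v^*$. Lemma 3 gives $V\ge V^*$, and (9) gives attainment in the generic case.

For (b), note that this path has $\dot\Delta=J=V^*$. Choose $\theta_n=-\{h+o(1)\}/(V^*\sqrt n)$ so that $\Delta(P_{\theta_n})=-h/\sqrt n$. Add $h/\sqrt n$ to $Y_K(1)$ under both $P$ and $P_{\theta_n}$. The first becomes the stated alternative, and the second becomes a contiguous null sequence in $\mathcal N_F$.

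This shift is an invertible map of the data. The log likelihood ratio is therefore asymptotically $N(\mp h^2/(2V^*),\,h^2/V^*)$ under the null and the alternative, respectively. The Neyman–Pearson lemma gives the power bound. ∎

#### C.3 Proof of Corollary 1

By (3), (9) and $p\ge r_K$, the censored estimator has $V\le(p/r_K)V^{(\mathrm{ANCOVA})}$.

Conversely, in both arms let $Y$ be normal and independent of $X$, with unit variances and common correlation $\rho>0$. This covariance is generic, and $\tau=0$. As $\rho\to0$, we have $\ell_K^2\to1$, so $V^*/V^{(\mathrm{ANCOVA})}\to p/r_K$. Finally, $p-r_K=P(M_K=1,R_{K-1}=0)$. ∎

#### C.4 Proof of Theorem 2

Put $\zeta_s=-\sum_{t>s}(B_{st}/C_{st})\xi_t$. The $\xi_t$ are martingale differences, so for $t>s$,
$$E[R_s\zeta_s]=0,\qquad E[R_s\zeta_s\xi_t]=-B_{st},\qquad E[R_s\zeta_s^2]=-E[(1-R_s)M_K\zeta_s]=\sum_{t>s}\frac{B_{st}^2}{C_{st}}.\tag{10}$$

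*Sufficiency.* Take
$$f_K=M_K/p,\qquad f_s=\{(1-R_s)M_K+R_s(p_s+\zeta_s)\}/p\quad(s<K).$$
By (10), these functions are admissible and $p^2Ef_s^2=p+D_s$. Lemma 5 gives (5). If all $D_s\le0$, the estimator is harmless by (3).

*Necessity.* Fix $s<K$. We construct a predictor of $Y_K$ that is visible only when all of the first $s$ visits are attended.

Let $Z,Z',N_1,\dots,N_{K-1}$ be independent standard normal variables, independent of $X$. Let $\bar N$ be the mean of $N_1,\dots,N_s$. For $\omega>0$ and $0<\rho<1$, set in both arms
$$Y_t=N_t-\bar N+\omega Z\ \ (t\le s),\qquad Y_t=N_t\ \ (s<t<K),\qquad Y_K=\rho Z+\sqrt{1-\rho^2}\,Z'.$$
The covariance is nonsingular, $\tau=0$, $\sigma^2=1$, and $Z=(s\omega)^{-1}\sum_{t\le s}Y_t$.

In Lemma 3, take $G_0=xY_K+yZ$, with $h_t=c_tZ$ for $t>s$ and $h_t=0$ otherwise. This path lies in $\mathcal L_F$, and
$$G=xY_K+\phi Z,\qquad \phi=y+\sum_{t>s}c_t\xi_t,\qquad d=x+\rho E\phi .$$

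If $R_s=1$, then $E(G\mid O)$ equals $G$ when $M_K=1$, and $(\rho x+\phi)Z$ when $M_K=0$.

If $R_s=0$, let $\omega\to0$. Every proper subvector of $(N_t-\bar N)_{t\le s}$ has a nonsingular covariance, so the normal regression coefficients converge. In the limit, $E(G\mid O)=M_K(x+\rho\phi)Y_K$. Hence $I$ tends to
$$I_0=E[M_K(x+\rho\phi)^2]+(1-\rho^2)E[R_sM_K\phi^2]+E[R_s(1-M_K)(\rho x+\phi)^2].\tag{11}$$

Choose $x=1/p$ and $\phi=\rho(p_s-1+\zeta_s)/p$. Expanding in $\rho$ and using (10),
$$\begin{aligned}p^2(2d-I_0)&=p-\rho^2\big\{2E[M_K\zeta_s]+E[R_s(p_s-M_K+\zeta_s)^2]\big\}+O(\rho^4)\\&=p+\rho^2D_s+O(\rho^4).\end{aligned}$$

If $D_s>0$, first take $\rho$ small and then $\omega$ small, so that $2d-I>1/p$. At this distribution, Lemma 3 gives $V>V^{(\mathrm{ANCOVA})}$ for every estimator valid in $\mathcal L_F$. ∎

#### C.5 Proof of Corollary 2

Put $k=1/r-1>0$ and $F(u)=u+ku(1-u)=u^2+u(1-u)/r$.

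*Lower bound.* Use (11) with $s=K-1$. Since $\xi_K=M_K-p$, the function $\phi$ may take arbitrary values $\phi_0$ and $\phi_1$ at $M_K=0$ and $M_K=1$. Put $u=1-\rho^2(1-p)$, and change variables to $x_1=x+\rho\phi_1$, $x_2=\phi_1$ and $x_3=\rho x+\phi_0$. Then
$$I_0=px_1^2+rp(1-\rho^2)x_2^2+r(1-p)x_3^2,$$
$$d=ux_1-\rho(1-p)(1-\rho^2)x_2+\rho(1-p)x_3 .$$
Maximizing in each variable gives
$$\max(2d-I_0)=\frac{u^2}{p}+\frac{\rho^2(1-p)^2(1-\rho^2)}{rp}+\frac{\rho^2(1-p)}{r}=\frac{F(u)}{p}.$$
As $\rho$ varies, $u$ covers $(p,1)$. By Lemma 3, the price is at least $\max_{[p,1]}F$.

*Upper bound.* Let $u$ maximize $F$ on $[p,1]$, and put $z=u/p$. Take
$$f_K=M_K\Big\{z+\frac{R_{K-1}}{r}\Big(\frac1p-z\Big)\Big\},\qquad f_s=zM_K+\frac{R_s}{r_s}(1-zM_K)\quad(s<K).$$
These functions are admissible. Indeed, $Ef_K=1$ and $E[f_s\mid M_K]=1$ for $s<K$, while $\xi_t$ has mean zero given $(M_{<t},M_K)$ for $t<K$.

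Let $T(x)=x+k(x-2ux+u^2)$, the tangent to $F$ at $u$. Direct calculation, with $r_s\ge r$, gives
$$pEf_K^2=T(1),\qquad pEf_s^2=p+(r_s^{-1}-1)(p-2up+u^2)\le T(p).$$
Optimality of $u$ implies $T\le F(u)$ on $[p,1]$. Lemma 5 therefore gives a factor at most $F(u)\sigma^2/p$. Since $F(u)\ge F(1)=1$, inequality (3) gives $V\le F(u)V^{(\mathrm{ANCOVA})}$.

Finally, $F$ is concave and $F'(1)=2-1/r$. Its maximum on $[p,1]$ is 1 exactly when $r\ge1/2$. ∎

#### C.6 Proof of Proposition 1

For an incomplete history $m$ in the treated arm, take $b$ from (7) with $t=K$. It is $N(0,\kappa_m^2)$ and independent of $X$ and the recorded past. Put
$$T=\exp\{-\delta b/\kappa_m^2-\delta^2/(2\kappa_m^2)\}.$$
Obtain $P'$ from $P$ by adding $\delta$ to $Y_K(1)$ and using $g_K=\min\{1,q_K(m)T\}$ at these histories. Then $P'\in\mathcal N_F$.

Let $P''$ be the observed-data distribution obtained from $P$ by adding $\delta$ to the final outcomes of treated complete cases only. For the whole trial, the Kullback–Leibler divergence between $P$ and $P''$ is at most $nr_K\delta^2/(2\ell_K^2)$. Pinsker's inequality gives the first term of the bound.

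Weighting by $T$ changes the distribution of $b$ to $N(-\delta,\kappa_m^2)$, which cancels the shift in $Y_K$. Without the truncation at 1, the observed-data distributions under $P'$ and $P''$ would therefore agree. For each participant, truncation moves a mass of at most
$$E[\{q_K(m)T-1\}_+]\le E[T\,1\{\log T>\lambda\}]=\Phi\Big(\frac{\delta}{2\kappa_m}-\frac{\lambda\kappa_m}{\delta}\Big).$$
This expression decreases in $\kappa_m$. Summing over participants gives the second term. ∎

Hiding a normal mean shift by selection, except in the tails, is also the idea behind lower bounds of Ma et al. (2024). There, missingness may depend on the missing value itself.
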